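# Fast-Forward Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast-Forward Value Iteration (FFVI) approximates the first $H$ iterates of value iteration, and a near-optimal $H$-step policy, without performing $H$ iterations. Its error is at most $\epsilon$ times the range of the iterates. It applies whenever the iteration is monotone, as it is for nonnegative rewards, or damped. The analysis rests on a new regularity theorem: if the transitions have concentrability $C$, the $k$-th step of damped value iteration is $O(C^2/k)$ times the range, whatever the rewards, the discount factor and the number of states. A dictionary of $\mathrm{poly}(C,\log H,1/\epsilon)$ discounted value functions, each generated from the previous one, therefore represents the whole trajectory. For an explicitly given problem, this yields an approximation scheme that runs in time polynomial in $\log H$, although the exact problem is EXPTIME-complete. For large state spaces, it yields a method that needs $\epsilon^{-2}H^{o(1)}$ Bellman backups. We also show that polynomial dependence on $C$ and on $1/\epsilon$ cannot be avoided.

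## 1 Introduction

Value iteration produces a long sequence of functions, and neighbouring members of that sequence tend to look alike. Value Pursuit Iteration (VPI), due to Farahmand and Precup [1], is built on this observation. It adds each learned value function, and nonlinear *link functions* of it, to a dictionary from which later iterates are represented. Their Lemma 1 bounds the distance between consecutive iterates by a quantity that decays geometrically with the discount factor $\gamma$. The bound says nothing during the first $1/(1-\gamma)$ iterations, and a fuller account of what learned atoms can achieve was left open. This suggests a basic question. How many functions have to be generated in order to represent *all* the iterates, and can the others be skipped?

The iterates matter in their own right, since the $k$-th one is the optimal value with $k$ steps to go. When the horizon $H$ is written in binary, value iteration takes exponential time. The complexity of this problem was raised by Papadimitriou and Tsitsiklis [2]. Tseng [3] obtained a running time proportional to $\log H$ under contraction conditions, and Balaji et al. [4] proved that the exact problem is EXPTIME-complete. Work on accelerating value iteration by momentum [5], anchoring [6], deflation [7] or Krylov bases [8] targets only the fixed point. Reaching the fixed point quickly does not by itself give the intermediate iterates.

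We introduce **Fast-Forward Value Iteration (FFVI)**, which recovers the whole trajectory from a few learned atoms. It has two ingredients.

The first is a bound on how fast the trajectory moves. Damped value iteration is a Krasnosel'skii–Mann iteration, so its $k$-th step is $O(1/\sqrt k)$ [9, 10]. This rate is sharp in general [11], and it is too slow for our purpose. We prove the rate $O(C^2/k)$, where $C$ is a one-step concentrability coefficient that never needs to exceed the number of states. The proof compares the trajectory with all of its time shifts at once, in the manner of modulus-of-continuity arguments for viscosity solutions [12]. It also uses a pigeonhole argument on coordinates, a device familiar from the study of periodic orbits of sup-norm nonexpansive maps [13]. For monotone iterations, an $O(C/k)$ bound is elementary. Related bounds are known for hitting times [14] and for linear MDPs [15].

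The second ingredient replaces a block of iterations by a few phases of geometrically distributed length. Each phase is a discounted problem whose terminal reward is the previous atom. This is the implicit Euler scheme of Crandall and Liggett [16], known in finance as maturity randomization [17, 18]. Its classical error bound scales with $H$ times the size of the first step. For a problem such as reaching a goal before a deadline, where all values lie in $[0,1]$, that bound is vacuous unless the number of phases grows polynomially with $H$. The regularity theorem removes this obstacle.

Our main result is that a finite-horizon problem reduces to $\mathrm{poly}(C,\log H,1/\epsilon)$ discounted ones. To our knowledge, this gives the first approximation scheme for time-bounded reachability in general MDPs that is polynomial in the input length, $\log H$ and $1/\epsilon$. It also shows that, for nonnegative rewards, a near-optimal policy needs only $\mathrm{poly}(C/\epsilon)$ stationary pieces, however long the horizon. Earlier comparisons with a single stationary policy lose a multiplicative factor that grows with the size of the MDP [19].

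## 2 Definitions

An MDP is a tuple $(\mathcal X,\mathcal A,P,r,\gamma)$ with finite state and action sets, real rewards $r(x,a)$, and $\gamma\in(0,1]$. The state set may be arbitrarily large. We write $\|\cdot\|$ for the supremum norm and define

$$Pf(x,a)=\sum_yP(y|x,a)f(y),\qquad TV(x)=\max_a\{r(x,a)+\gamma PV(x,a)\}.$$

For a stationary policy $\pi$, let $f^\pi(x)=\sum_a\pi(a|x)f(x,a)$ and $T^\pi V=(r+\gamma PV)^\pi$. A *backup* is the exact evaluation of $Pf$ for one function $f$. It amounts to one application of the Bellman optimality operator on action-value functions.

Given a holding probability $p\in[0,1/2]$, let

$$F=pI+(1-p)T,\qquad F^\pi=pI+(1-p)T^\pi,\qquad V_k=F^kV_0 .$$

These operators are monotone and nonexpansive. For $p=0$, the sequence $(V_k)$ is ordinary value iteration. For $p>0$, it is value iteration for the problem in which each step is idle with probability $p$. Every undiscounted MDP with self-loop probabilities at least $p$ has this form, including every sufficiently fine time discretization of a continuous-time MDP. In all cases, $V_k$ is the optimal value with $k$ steps to go and terminal reward $V_0$.

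### 2.1 Range and Concentrability

We measure errors against the *range* of the trajectory,

$$R=\max_{i,j\le H}\|V_i-V_j\|.$$

If $r\ge0$ and $V_0=0$, then $R=\|V_H\|$. In particular, $R\le1$ for reachability problems.

**Definition 1 (One-Step Concentrability).** *The MDP has concentrability $C$ with respect to a positive probability distribution $\nu$ on $\mathcal X$ if $P(y|x,a)\le C\nu(y)$ for all $x,a,y$.*

This is the condition used by Munos [20] and by Xie and Jiang [21]. It is a worst-case counterpart of the averaged coefficient in [1]. Every MDP satisfies it with $\nu$ uniform and $C=|\mathcal X|$. It implies

$$\|TV-TW\|\le\max\{\mu|V-W| : \mu\text{ a distribution},\ \mu\le C\nu\}. \tag{1}$$

We assume that $C$ and $\nu$ are known to the algorithm.

## 3 FFVI Algorithm

FFVI generates each new atom from the previous one by the following map.

**Definition 2 (Resolvent).** *For $h>0$, let $q=h/(1+h)$. Then $J_hW$ is the unique solution of $V=qFV+(1-q)W$. Replacing $F$ by $F^\pi$ defines $J_h^\pi W$.*

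Both maps are nonexpansive. Let $\xi$ be geometric on $\{0,1,\dots\}$ with mean $h$. Because $F^\pi$ is affine, $J_h^\pi W=\mathbb E[(F^\pi)^\xi W]$. Thus $J_hW$ is the optimal value when the terminal reward $W$ is paid after a random time of mean $h$. Computing it is a discounted problem with the original transition kernel.

**Algorithm 1** FFVI$(V_0,H,N)$

> Let $L\ge0$ be the smallest integer with $\lfloor H/2^L\rfloor<2N$, and let $t_j=\lfloor H/2^{L-j}\rfloor$.
>
> Compute $V_1,\dots,V_{t_0}$ by value iteration. Store them with their greedy policies.
>
> Set $W\leftarrow V_{t_0}$ and $\delta\leftarrow\|V_1-V_0\|/N^{3/2}$.
>
> **for** $j=0,\dots,L-1$ **do**
>
> - Set $m\leftarrow t_{j+1}-t_j$, $\ h\leftarrow(1+2/\sqrt N)\,m/N$, $\ q\leftarrow h/(1+h)$ and $W_0\leftarrow W$.
> - For $i=1,\dots,N$, find $W_i$ with $\|W_i-qFW_i-(1-q)W_{i-1}\|\le(1-q)\delta$. Add $W_i$ to the dictionary and store its greedy policy $\pi_i$.
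> - Set $W\leftarrow W_N$.

In block $j$, the iterate $V_{t_j+m'}$ is represented by $W_{\lfloor m'/h\rfloor}$ when $m'<m$, and by $W_N$ when $m'=m$.

The policy visits the blocks in reverse order. For each block, it draws independent geometric durations $\xi_1,\dots,\xi_N$ of mean $h$, and redraws them until their sum is at least $m$. It then follows $\pi_N$ for $\xi_N$ steps, $\pi_{N-1}$ for $\xi_{N-1}$ steps, and so on, and leaves the block after exactly $m$ steps. During the last $t_0$ steps it uses the stored optimal decisions.

*Remark 1 (Comparison of FFVI with VPI).* Both algorithms grow a dictionary out of their own value functions. In VPI, each new layer advances the horizon by one step. In FFVI, each new atom advances it by a fraction of order $1/N$ of the horizon already covered. Pointwise nonlinear links appear in Appendix C, where they are used to compute $J_h$ with few backups.

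## 4 Theoretical Analysis

Section 4.1 bounds the distance between consecutive iterates. Section 4.2 gives the guarantee for FFVI, and Section 4.3 describes its limits. The proofs are in the appendices.

**Assumption A1** The MDP has concentrability $C$, and one of the following holds.

- **(Monotone)** $p=0$ and $TV_0\ge V_0$. In this case let $\Lambda=2C$.
- **(Damped)** $p>0$, with $r$ and $V_0$ arbitrary. In this case let $\Lambda=800C^2/p$.

### 4.1 Regularity of Value Iteration

**Theorem 1.** *Under Assumption A1, for all $0\le k<H$,*

$$\|V_{k+1}-V_k\|\le\frac{\Lambda R}{k+1}.$$

The proof uses only (1). The theorem therefore holds for every sup-norm nonexpansive map $T$ on $\mathbb R^n$, with $C=n$. This includes the Shapley operators of zero-sum stochastic games.

By Theorem 1, the trajectory has length at most $\Lambda R(1+\ln H)$. Hence a dictionary of $O(\Lambda\epsilon^{-1}\log H)$ iterates represents every iterate to within $\epsilon R$ by a single earlier atom.

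The damped case also gives a counterpart of Lemma 1 of [1] that does not involve $\gamma$. Suppose that $\|\tilde V_{j+1}-F\tilde V_j\|\le\varepsilon$ for all $j$, and that the sequence $(\tilde V_j)$ has range $R$. Applying the theorem to the exact trajectory that starts at $\tilde V_{k+1-m}$ gives, for $1\le m\le k+1$,

$$\|F\tilde V_k-\tilde V_k\|\le \Lambda R/m+2(\Lambda+m)\varepsilon .$$

The constant $\Lambda$ must be at least of order $C$. In the monotone case, take a deterministic path with a single reward at its end. In the damped case, take a deterministic cycle of length $C$ with $p=1/2$, $\gamma=1$, $r=0$ and $V_0(x)=\cos(2\pi x/C)$. Its steps are still of order $1/C$ at $k=C^2$. With $p=0$, the same cycle never slows down.

### 4.2 Error Bound and Cost of FFVI

The following is our main result.

**Theorem 2.** *Let Assumption A1 hold. Let $H\ge4$, $0<\epsilon<1$ and $N=\lceil16\Lambda\epsilon^{-1}\log_2^2H\rceil^2$. Then FFVI performs fewer than $2N$ ordinary iterations and solves at most $N\log_2H$ discounted problems. Every $V_k$ with $k\le H$ is within $\epsilon R$ of the atom that represents it. The value of the returned $H$-step policy is at least $V_H-\epsilon R$ at every state. Moreover:*

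*(a) For any explicitly given MDP with rational data in the monotone or damped case, FFVI runs in time polynomial in the input length, $\log H$ and $1/\epsilon$ (and $1/p$ in the damped case).*

*(b) There is an absolute constant $c$ such that FFVI can be implemented deterministically with at most*

$$(\Lambda/\epsilon)^2\,\min_{n\in\{1,2,\dots\}}\big(C|\mathcal A|\log_2H\big)^{cn}H^{c/n}$$

*backups, regardless of $|\mathcal X|$. This is $\epsilon^{-2}H^{o(1)}$ whenever $\Lambda|\mathcal A|=H^{o(1)}$.*

Part (a) needs no mixing, discounting or concentrability assumption, because one may take $C=|\mathcal X|$. The factor $H^{o(1)}$ in part (b) comes from the discounted solver, which we include to keep the result self-contained. The reduction itself is polylogarithmic in $H$, and any other solver may be substituted.

For the structure of near-optimal policies, the logarithm can be removed as well.

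**Corollary 3.** *Let $r\ge0$, $V_0=0$ and $p=0$, and let the concentrability be $C$. For every $H$ and $0<\epsilon<1$, some $H$-step policy has value at least $V_H-\epsilon\|V_H\|$ and consists of at most $\mathrm{poly}(C/\epsilon)$ stationary pieces, with switching times drawn in advance.*

### 4.3 Limits of Fast-Forwarding

In parts (i) and (ii) below, the algorithm is deterministic and accesses $P$ only through backups of arbitrary functions. The instances are monotone and have $R\le1$.

**Proposition 4.**

*(i) Let $H\ge m\ge3$ and $C=2m+2$. Approximating $V_H$ with error below $1/4$ requires at least $m-1$ backups.*

*(ii) Let $n\ge4$ be even, $H\ge16n+2$, $C=3$ and $|\mathcal A|=2$. Approximating all of $V_0,\dots,V_H$ with error below $1/(256n^3)$ requires at least $n/2-1$ backups.*

*(iii) Unless $\mathrm P=\mathrm{NP}$, Theorem 2(a) does not extend to $p=0$ with arbitrary $V_0$.*

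So for a fixed number of actions and a fixed small accuracy, monotone value iteration can be fast-forwarded with $H^{o(1)}$ backups, in the worst case, if and only if $C=H^{o(1)}$. Part (ii) shows that the trajectory is strictly harder to compute than the fixed point. For $H$ of order $\epsilon^{-1/3}$, it needs $\Omega(\epsilon^{-1/3})$ backups. A discounted problem with the same effective horizon needs only $\epsilon^{-o(1)}$, by Lemma 7.

## 5 Conclusion

Under one-step concentrability, monotone or damped value iteration moves at a bounded speed in logarithmic time. A short chain of learned value functions then represents its entire trajectory, and finite-horizon planning reduces to a few discounted problems. This confirms the premise behind the dictionary extension of VPI in a form that does not rely on discounting.

Our results concern exact backups, and we do not give a sample complexity bound. We use a worst-case coefficient rather than the averaged one of [1]. We have not determined whether the best constant in the damped case of Theorem 1 is of order $C$ or $C^2$, nor the best exponent of $1/\epsilon$ in Theorem 2.

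## A Proof of Theorem 1

Assume $R>0$. For $k+\tau\le H$, let $D(k,\tau)=\|V_{k+\tau}-V_k\|$. By nonexpansiveness, $D(k,\tau)$ is nonincreasing in $k$.

**Monotone case.** The increments $u_k=V_{k+1}-V_k$ are nonnegative, so (1) gives $\|u_{k+1}\|\le C\,\nu(u_k)$. Therefore

$$(k+1)\|u_k\|\le\sum_{j\le k}\|u_j\|\le\|u_0\|+C\,\nu(V_k-V_0)\le2CR. \tag{2}$$

**Damped case.** Let $K=400C^2/p$, so that $K\ge800C^2$. We prove by induction on $k$, for all $\tau$ simultaneously, that

$$D(k,\tau)\le\varphi(k,\tau):=\frac{2R\,\tau}{\tau+k/K},$$

where $\varphi(k,0)=0$. Taking $\tau=1$ then gives the theorem. The claim is trivial if $\tau=0$ or $\tau\ge k/K$, so assume $1\le\tau<k/K$.

*Concavity of $\varphi$.* Let $k-\tau\le k'<k$ and $1\le h\le\tau$. Put $s=k'/K$, so that $s\ge\tau/2$. Direct calculation gives

$$\Delta_h:=2\varphi(k',\tau)-\varphi(k',\tau+h)-\varphi(k',\tau-h)\ge\frac{4Rsh^2}{(\tau+s)^3}\ge\frac{4Rh^2}{3(\tau+s)^2},$$

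and hence

$$\varphi(k',\tau)-\varphi(k,\tau)\le\frac{2R\tau(k-k')}{K(\tau+s)^2}\le\frac{3\tau(k-k')}{2Kh^2}\,\Delta_h. \tag{3}$$

*Exchanging endpoints.* Write $f_j=V_{j+\tau}-V_j$. For $j=i+h$,

$$f_i+f_j=(V_{j+\tau}-V_i)+(V_{i+\tau}-V_j),\qquad\text{so}\qquad\|f_i+f_j\|\le D(i,\tau+h)+D(j,\tau-h). \tag{4}$$

We will find a state at which two of the $f_j$ are nearly extremal and have the same sign. For short lags, damping provides such a state. For long lags, concentrability does.

*Short lags: $\tau<8C$.* Take $k'=k-1$ and $h=1$. Choose $x$ with $|f_k(x)|=D(k,\tau)$. We may assume $f_k(x)\ge0$, as the other sign is symmetric. Then

$$f_k(x)\le pf_{k-1}(x)+(1-p)D(k-1,\tau).$$

Add $pf_k(x)$ to both sides. Using (4), the inequality $D(k,\tau-1)\le D(k-1,\tau-1)$, and the induction hypothesis, we get

$$(1+p)D(k,\tau)\le(1+p)\varphi(k-1,\tau)-p\Delta_1 .$$

Since $3\tau/(2K)\le p/(1+p)$, inequality (3) yields $D(k,\tau)\le\varphi(k,\tau)$.

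*Long lags: $\tau\ge8C$.* Take $k'=k-\tau$, $B=\varphi(k',\tau)$ and $\eta=B-\varphi(k,\tau)$. Suppose for contradiction that $D(k,\tau)>B-\eta$.

For each of the $\tau$ indices $j\in[k',k)$, we have $|f_j|\le B$ and $D(j+1,\tau)>B-\eta$. By (1), some distribution $\mu_j\le C\nu$ satisfies

$$pB+(1-p)\,\mu_j|f_j|>B-\eta .$$

Hence $\mu_j(B-|f_j|)<2\eta$. By Markov's inequality, the set $\{|f_j|\ge B-4\eta\}$ has $\mu_j$-measure at least $1/2$, and so has $\nu$-measure at least $1/(2C)$.

Summing over $j$, we find a state $x$ that belongs to at least $\tau/(2C)$ of these sets. For at least $\tau/(4C)$ of those indices, $f_j(x)$ has the same sign. The first and the last of them differ by some $h$ with

$$\tau>h\ge\tau/(4C)-1\ge\tau/(8C).$$

By (4) and the induction hypothesis, $2B-8\eta\le2B-\Delta_h$, that is, $\Delta_h\le8\eta$. But (3) gives $8\eta\le768C^2\Delta_h/K<\Delta_h$, a contradiction. □

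## B Proofs of Theorem 2 and Corollary 3

We start with a discrete form of the Crandall–Liggett estimate [16]. Let $S_i$ be a sum of $i$ independent geometric variables of mean $h$.

**Lemma 5.** *For all $W$ and all $i,m\ge0$, $\ \|J_h^iW-F^mW\|\le\|FW-W\|\;\mathbb E|S_i-m|$.*

*Proof.* Denote the left side by $a_{i,m}$, and let $v=\|FW-W\|$. Clearly $a_{0,m}\le mv$. From $\|J_hW-W\|\le q\|J_hW-W\|+qv$ we get $\|J_hW-W\|\le hv$, and so $a_{i,0}\le ihv$. For $i,m\ge1$, the definition of $J_h$ gives

$$a_{i,m}\le q\,a_{i,m-1}+(1-q)\,a_{i-1,m}.$$

By memorylessness, $\mathbb E|S_i-m|$ satisfies this recursion with equality. □

**Lemma 6.** *Let Assumption A1 hold. Let $N\ge25$, $t_j=\lfloor H/2^{L-j}\rfloor$ with $t_0\ge N$, and $\eta=4\Lambda/\sqrt N$. Run the main loop of Algorithm 1 from $V_{t_0}$. Then every iterate in block $j$ is within $(j+1)\eta R$ of its atom. The policy for the first $H-t_0$ steps, with terminal reward $V_{t_0}$, has value at least $V_H-4L^2\eta R$.*

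*Proof.* Consider block $j$. Let $t=t_j$ and $v=\|V_{t+1}-V_t\|$. We have $N\le m\le t+1$, so Theorem 1 gives $mv\le\Lambda R$. The stopping rule implies that $W_i$ is within $\delta$ of both $J_hW_{i-1}$ and $J_h^{\pi_i}W_{i-1}$. Also, $N\delta\le\Lambda R/\sqrt N$.

Since $1\le h\le1.4\,m/N$, each $S_i$ with $i\le N$ has standard deviation at most $\sqrt{2N}\,h\le2m/\sqrt N$. Moreover, $\mathbb ES_N=m+2m/\sqrt N$. It follows that $\mathbb E|S_i-m'|\le3m/\sqrt N$ whenever $W_i$ represents $V_{t+m'}$. Lemma 5 now gives

$$\|W_i-V_{t+m'}\|\le\|W_0-V_t\|+N\delta+3\Lambda R/\sqrt N\le\|W_0-V_t\|+\eta R .$$

The first claim follows by induction on $j$.

For the policy, first take the durations without conditioning, and let $S$ be their sum. The value of the full schedule is

$$Y=(F^{\pi_N})^{\xi_N}\cdots(F^{\pi_1})^{\xi_1}V_t .$$

Since $Y\le F^SV_t\le V_{t+m}+|S-m|v$, the function $Z=V_{t+m}+|S-m|v-Y$ is nonnegative. Furthermore,

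$$\mathbb EY=J_h^{\pi_N}\cdots J_h^{\pi_1}V_t\ge W_N-N\delta-j\eta R ,$$

so $\mathbb EZ\le(2j+2)\eta R$.

On the event $\{S\ge m\}$, cutting the schedule after $m$ steps loses at most $(S-m)v$, because $F^{S-m}V_t\le V_t+(S-m)v$. The shortened schedule thus has value at least $V_{t+m}-Z$. By Cantelli's inequality, this event has probability at least $1/2$. Since $Z\ge0$, conditioning on it at most doubles $\mathbb EZ$. Block $j$ therefore loses at most $(4j+4)\eta R$.

Policy operators are monotone and nonexpansive, so the losses of the blocks add up. Their sum is $2L(L+1)\eta R\le4L^2\eta R$. □

*Proof of Theorem 2.* If $L=0$, everything is computed exactly, and the case $V_1=V_0$ is trivial. Otherwise $N\le t_0\le H$ and $L\le\log_2H$. Our choice of $N$ gives $4L^2\eta\le\epsilon$, so Lemma 6 yields both error bounds.

The equation that defines $J_hW$ is equivalent to

$$V=q'TV+(1-q')W,\qquad q'=\frac{q(1-p)}{1-qp}\le q .$$

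This is the Bellman equation of an MDP with kernel $P$, reward $q'r+(1-q')W$ and discount factor $q'\gamma$. Its effective horizon is at most $1+h\le H$. Any approximation of $J_hW$ with error at most $\delta/(2H)$ meets the stopping rule.

(a) Take $C=|\mathcal X|$. Since $N$ is a square, $h$ is rational. Solve each discounted problem by linear programming in polynomial time [22, 23], and round the result to a dyadic grid with spacing between $\delta/(4H)$ and $\delta/(2H)$. All numbers then keep polynomial length.

(b) Let $v_0=\|V_1-V_0\|$, so that $R\le Hv_0$. By Lemma 5 and the stopping rule, each atom is within $hv_0+\delta$ more of $V_0$ than its predecessor. Hence every atom $W$ satisfies $\|W-V_0\|\le2Hv_0$. Its residual in the next discounted problem is then at most $2\|FW-W\|\le10Hv_0$. The required error is at least $v_0/(2H^{5/2})$. After rescaling, Lemma 7 solves each problem with $(C|\mathcal A|\log_2H)^{O(n)}H^{O(1/n)}$ backups. There are at most $N\log_2H$ problems. □

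*Proof of Corollary 3.* Let

$$M=\lceil8/\epsilon\rceil,\quad b=\lceil2\log_2M\rceil,\quad I=\lceil2CM\rceil,\quad N=\lceil64C(bI)^2/\epsilon\rceil^2 .$$

By Lemma 6, any $L\le bI$ blocks lose at most $\epsilon R/2$.

By (2), the trajectory has length at most $2CR$. So for some $i<I$, the times $t=\lfloor H/2^{bi}\rfloor$ and $t'=\lfloor t/2^b\rfloor$ satisfy $\|V_t-V_{t'}\|\le R/M$. If $t<2N$, then Algorithm 1 has $L\le bI$ and we are done.

Otherwise, use $bi$ blocks starting from $V_t$. During the last $t$ steps, follow a stationary policy that is optimal for the discount factor $\gamma(1-M/t)$, and let $U$ be its discounted value. Rewards are nonnegative and $t'\le t/M^2$, so

$$U\ge(1-M/t)^{t'}V_{t'}\ge V_t-2R/M .$$

The $t$-step value of this policy is at least $U-e^{-M}\|U\|$ and at most $R$. This gives $\|U\|\le2R$, so the policy loses at most $4R/M\le\epsilon R/2$ against $V_t$. In either case there are at most $N(bI+2)$ pieces. □

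## C Solving the Discounted Problems with Link Functions

In this appendix, $\gamma<1$, $\bar H=1/(1-\gamma)$, $V^*$ is the fixed point of $T$, and $V^\pi$ is that of $T^\pi$. The solver weights actions by their slacks, as interior point methods do [24]. Adaptive aggregation [25] is an early use of nonlinear functions of the iterates for acceleration.

**Lemma 7.** *Let the concentrability be $C$, let $\|TW-W\|\le1$, and let $0<\delta<1$. Put $\ell=2+\ln(\bar H/\delta)$. Given $W$, one can compute $V$ with $\|V-V^*\|\le\delta$ using a number of backups that is at most $(C|\mathcal A|\ell)^{O(n)}(\bar H/\delta)^{6/n}$ for every integer $n\ge1$.*

Add a state $\bot$ at which value functions and residuals vanish. Let $\bar P=\gamma P+(1-\gamma)\delta_\bot$ and $\bar\nu=(\nu+\delta_\bot)/2$, so that $\bar P\le2C\bar\nu$. Write $\bar P^\pi f=(\bar Pf)^\pi$ and

$$Df(x,a)=f(x)-\bar Pf(x,a),\qquad\omega_f(x,a)=\sum_y\bar P(y|x,a)\,|f(y)-f(x)|.$$

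The *slack* of $V$ is $s=DV-r$, and its residual is $\rho=\min_as=V-TV$. If $s\ge0$, then $V\ge TV\ge V^*$, so $\rho\le V-V^*$. For every policy, $V-V^\pi=(I-\bar P^\pi)^{-1}s^\pi$. We use the constants

$$B=3\bar H,\qquad\sigma=\frac{\delta}{100\bar H},\qquad U=2|\mathcal A|\Big(1+\ln\big(1+\tfrac B\sigma\big)\Big),\qquad\zeta=\frac\sigma U,$$

$$\bar R=2\bar HUB,\qquad\ell_0=\ln(1+\bar R/\zeta),\qquad\kappa=112\,C\ell_0 .$$

**Lemma 8 (Link function).** *For $0\le g\le\bar R$, define $\psi$ on $[0,\bar R]$ by $\psi(0)=0$, $\psi'(0)=1$ and*

$$\psi''(z)=\frac1{2\ell_0}\sum_y\frac{\bar\nu(y)}{|z-g(y)|+\zeta}.$$

*Then $1\le\psi'\le2$. The function $\Gamma=\psi'(g)\,Dg-D\psi(g)$ satisfies $0\le\Gamma\le\omega_g\le\kappa\Gamma+\zeta$.*

*Proof.* The integral of $\psi''$ is at most one, which bounds $\psi'$. The quantity $\Gamma(x,a)$ is the $\bar P(\cdot|x,a)$-average of the Bregman divergence

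$$\psi(g(y))-\psi(g(x))-\psi'(g(x))\,(g(y)-g(x)).$$

Hence $0\le\Gamma\le\omega_g$.

Suppose that $\omega=\omega_g(x,a)\ge\zeta$. By Markov's inequality, $\bar\nu\{|g-g(x)|\le2\omega\}\ge1/(4C)$. So $\psi''\ge1/(28C\ell_0\omega)$ within distance $\omega/2$ of $g(x)$. The divergence is therefore at least $(|g(y)-g(x)|-\omega/2)/(56C\ell_0)$. Its average is at least $\omega/\kappa$. □

The next lemma is a version of the superlinear convergence of GMRES [26].

**Lemma 9 (Policy evaluation).** *Given $\pi$ and $b$ with $\|b\|\le\bar R$, one can find $g$ with $\|(Dg)^\pi-b\|\le\zeta/2$ using $O(C\ln(C\bar R/\zeta))$ backups.*

*Proof.* Work in $L_2(\nu)$ with the operator $K=\bar P^\pi$. Its squared Hilbert–Schmidt norm is at most $C$, and $\|Kf\|\le\sqrt C\|f\|_\nu$. Hence $(I-K)^{-1}$ has norm at most $2\bar H\sqrt C$.

Let $q_1,\dots,q_k$ be the Gram–Schmidt basis of $b,Kb,\dots,K^{k-1}b$. If this process terminates early, the span contains the exact solution. Otherwise, the least-squares residual $\varepsilon=b-(I-K)g$ over the span satisfies

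$$\|\varepsilon\|_\nu=\frac{\mathrm{vol}\big(b,(I-K)q_1,\dots,(I-K)q_k\big)}{\mathrm{vol}\big((I-K)q_1,\dots,(I-K)q_k\big)}.$$

The numerator is at most $\|b\|_\nu\prod_j\|Kq_j\|_\nu\le\bar R\,(C/k)^{k/2}$. The restriction of $I-K$ to the span has at most $4C$ singular values below $1/2$. So the denominator is at least $2^{-k}(2\bar H\sqrt C)^{-4C}$. For $k\ge16C$, we get $\|\varepsilon\|_\nu\le2^{-k}(2\bar H\sqrt C)^{4C}\bar R$.

Finally, $g+\varepsilon$ has residual $K\varepsilon$, whose supremum norm is at most $\sqrt C\|\varepsilon\|_\nu$. □

*Proof of Lemma 7.* Start from $V=W+\bar H$. Its slack is nonnegative, and $\|V-V^*\|\le2\bar H$. The algorithm runs in epochs.

**Start of an epoch.** Let $\bar V$ solve $\bar V=(V+T\bar V)/2$. Its residual is $\bar\rho=V-\bar V\ge0$. Its slack is $\bar s=s-\bar\rho+\bar P\bar\rho$, and $\bar s\ge\bar\rho$, so $2\bar s\ge\bar P\bar\rho$.

Iterating the equation for $\bar V$ from $V$ for $O(\ell)$ steps gives a function $\tilde V\le V$ within $\sigma/2$ of $\bar V$. Replace $V$ by $\tilde V+2\bar H\sigma$. The new slack $s_0$ lies between $\bar s+\sigma$ and $\bar s+3\sigma$. Hence

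$$s_0\ge\sigma,\qquad\bar P\rho_0\le3s_0. \tag{5}$$

Set $M=s_0$.

**Steps of an epoch.** Repeat the following until the step sizes sum to $1/8$.

1. Let $\pi(a|x)\propto M(x,a)/s(x,a)^2$. Compute $g$ by Lemma 9 with $b=s^\pi$.
2. Form $\psi$ and $\Gamma$ as in Lemma 8. Starting from $e=0$, apply $e\leftarrow(\Gamma+\bar Pe)^\pi/2$ a total of $\lceil\log_2(\bar R/\zeta)\rceil$ times. With $\Theta=\Gamma+\bar Pe$, this ensures $0\le e\le\bar R$ and $2e\le\Theta^\pi\le2e+\zeta$.
3. Let $u=\psi(g)+e$. Take the largest $\lambda$ such that $\lambda|Du|\le s/(24\kappa)$ and the step sizes sum to at most $1/8$. Set $V\leftarrow V-\lambda u$, $\ s\leftarrow s-\lambda Du$, and then $M\leftarrow\max(M,s)$.

**Invariants.** Suppose that the epoch starts with $\|V-V^*\|\le B$. We show by induction on the steps that $\sum_aM/s\le U$ at every state.

Let $Z=\sum_aM/s^2$. Then $Z\ge1/\rho$ and $Zs^\pi=\sum_aM/s$. The induction hypothesis therefore gives $s\ge\zeta$ and $s^\pi\le U\rho$. It also shows that $\pi$ gives probability at least $1/U$ to an action of least slack.

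Since $s^\pi/2\le(Dg)^\pi\le3s^\pi/2$, we have $(V-V^*)/2\le g\le\bar R$. In particular, $V$ decreases. It stays above $V^*$ because its slack stays positive. Hence $M\le s_0+B$.

We have $Du=\psi'(g)Dg-\Theta+e$ and $|Du|\le2\omega_g+e+\bar Pe$. Therefore

$$(Du)^\pi\le3s^\pi-\tfrac12\Theta^\pi,\qquad|Du|^\pi\le3\kappa\Theta^\pi+2\zeta\le6\kappa(e+\zeta). \tag{6}$$

At each state, consider the potential $\Phi=\sum_a(M/s-\ln M)$. Raising $M$ to $s$ does not increase it. For $|z|\le1/(24\kappa)$, we have $1/(1-z)\le1+z+|z|/(12\kappa)$. So one step increases $\Phi$ by at most

$$\lambda Z\Big((Du)^\pi+\frac{|Du|^\pi}{12\kappa}\Big)\le\lambda Z\Big(4s^\pi-\frac{\Theta^\pi}4\Big)\le4\lambda U-\frac\lambda4Z\Theta^\pi .$$

Summing over the steps $j<k$ gives

$$\sum_a\frac{M_k}{s_k}+\frac14\sum_{j<k}\lambda_jZ_j\Theta_j^{\pi_j}\le|\mathcal A|\Big(1+\ln\big(1+\tfrac B\sigma\big)\Big)+\frac U2=U .$$

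This completes the induction. Since $Z\Theta^\pi\ge\sum_a\Theta/s$ and $s_j\le M_k\le Us_k$, it also gives

$$\sum_{j<k}\lambda_j\Theta_j\le4U^2s_k,\qquad\sum_{j<k}\lambda_je_j/\rho_j\le2U. \tag{7}$$

Define $d_k(x,y)=\zeta+\sum_{j<k}\lambda_j|g_j(x)-g_j(y)|$, which satisfies the triangle inequality. Let $K_1=28\kappa U^3$. Evaluating the update at an action of least slack and using (6) gives $\rho_{j+1}\le\rho_j+6\kappa U\lambda_j(e_j+\zeta)$. Together with (5), (7) and Lemma 8, this yields

$$\bar P\rho_k\le K_1s_k,\qquad\sum_y\bar P(y|x,a)\,d_k(x,y)\le K_1s_k(x,a). \tag{8}$$

**Number of epochs.** Since $u\ge g\ge(V-V^*)/2$, an epoch takes an error $E$ to at most $e^{-1/16}(E+\delta/50)$. The error thus stays below $B$, and it falls below $\delta$ after $O(\ell)$ epochs.

**Number of steps in an epoch.** Fix $n\ge1$, and let

$$K_2=2K_1U,\qquad\theta=K_2^{-2n-6},\qquad\beta=\frac{(\zeta/\bar R)^{1/n}}{12C}.$$

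Call a step *productive* if one of the following holds.

- $\lambda\ge\theta$. There are at most $1/\theta$ such steps.
- $\lambda e>\theta\rho$ on a set of $\bar\nu$-measure above $\beta$. By (7), there are at most $2U/(\beta\theta)$ such steps.
- $\lambda|g(x)-g(y)|>\theta d(x,y)$ on a set of pairs of $\bar\nu\otimes\bar\nu$-measure above $\beta^2$. Such a step raises $\iint\ln d$ by at least $\beta^2\theta/2$, so there are at most $2\ell_0/(\beta^2\theta)$ of them.

We show that a step that is not productive is the last of its epoch. Consider such a step, and let $b=\theta/\lambda>1$.

We need the following implication. Let $0\le f\le\bar R$, $b'\ge1$ and $\bar\nu(G)\le\beta$. Then

$$f\le b'\rho+\bar P^\pi(1_Gf)\quad\Longrightarrow\quad f\le b'K_2^n\rho . \tag{9}$$

To see this, iterate the hypothesis $n$ times. By (8), $\bar P^\pi\rho\le K_1U\rho$, and the remainder is at most $(2C\beta)^n\bar R\le\zeta\le\rho$.

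Call a pair *bad* if $|g(x)-g(y)|>b\,d(x,y)$. Call a state *good* if its bad partners have measure at most $\beta$. The states that are not good have measure at most $\beta$, so $\bot$ is good.

Let $t(x)$ be the smallest radius of a $d$-ball around $x$ of measure at least $1/(4C)$. By (8) and Markov's inequality, $t(x)\le2K_1s(x,a)$ for every $a$. Also $t(y)\le t(x)+d(x,y)$. Choose a good state $o(x)$ in this ball, with $o(x)=x$ when $x$ is good, and set $\hat g=g\circ o$.

Since $1/(4C)>2\beta$, for any $x$ and $y$ the ball around $x$ contains a state that is a bad partner of neither $o(x)$ nor $o(y)$. Passing through that state gives

$$|\hat g(x)-\hat g(y)|\le b\big(4t(x)+2d(x,y)\big),\qquad\text{so}\qquad\omega_{\hat g}\le10bK_1s .$$

The function $f=|g-\hat g|$ vanishes at good states and satisfies

$$f\le(Dg)^\pi+\omega_{\hat g}^\pi+\bar P^\pi f\le6bK_2\rho+\bar P^\pi f .$$

By (9), $f\le6bK_2^{n+1}\rho$. Then (8) gives $\omega_g\le\omega_{\hat g}+f+\bar Pf\le bK_2^{n+3}s$.

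Next, the set $G=\{e>b\rho\}$ has measure at most $\beta$, and

$$e\le\omega_g^\pi+\bar P^\pi e\le bK_2^{n+4}\rho+\bar P^\pi(1_Ge).$$

By (9), $e\le bK_2^{2n+4}\rho$. Consequently $|Du|\le2\omega_g+e+\bar Pe\le bK_2^{2n+5}s$, and

$$\lambda|Du|\le s/K_2<s/(24\kappa).$$

So $\lambda$ was limited only by the total of $1/8$, and the epoch ends.

Each step costs $O(C\ln(C\bar R/\zeta))$ backups, and $\bar R/\zeta=600U^2\bar H^3/\delta$. Multiplying by the number of steps and the number of epochs proves the lemma. □

## D Proof of Proposition 4

All instances have $\gamma=1$ and $p=0$. In (i) and (ii), $V_0=0$.

**(i)** Take layers $0,\dots,m$ of $n=2m^2$ states each, and let $\nu$ be uniform. Layer $i\ge1$ carries a function $\phi_i$ with values in $[-1,1]$, of mean zero when $i<m$. Let $\phi_1$ take the values $\pm1$. The only reward is $(1+\phi_1)/2$, paid in layer 1.

Layers 0 and 1 move uniformly to layer 0. A state $x$ in layer $i+1$ moves to $y$ in layer $i$ with probability $(1+\phi_{i+1}(x)\phi_i(y))/n$. Then $C=2m+2$ is valid. With inner products normalized on each layer, the value on layer $m$ is

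$$V_H=\tfrac12+\tfrac12\,\phi_m\prod_{i<m}\langle\phi_i,\phi_i\rangle .$$

When the $j$-th query $f_j$ arrives, choose $\phi_{j+1}$ as a vertex of the section of $[-1,1]^n$ that is orthogonal to $1,f_1,\dots,f_j$. The later $\phi_i$ with $i<m$ will also be orthogonal to $f_j$, so the answer is already determined.

Such a vertex has at most $m$ coordinates other than $\pm1$. Hence the product is at least $(1-m/n)^m\ge1/2$. The first $m-2$ answers do not involve $\phi_m$. The choices $\phi_m\equiv1$ and $\phi_m\equiv-1$ give values that differ by at least $1/2$.

**(ii)** The states are a hub, an absorbing sink, and offers $0,\dots,n$. *Accepting* pays $i/n$ at offer $i$ and nothing at the hub, and leads to the sink. *Waiting* leads to offer $i$ with probability $\eta\mu_i$, where $\eta=1/(4n)$, and to the hub otherwise. Let $\nu$ give mass $1/3$ to the hub, $1/3$ to the sink, and $1/3$ uniformly to the offers. Then $C=3$ is valid whenever $\mu_i\le2/(n+1)$.

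The value $z_k$ at the hub satisfies $z_1=0$ and

$$z_{k+1}=z_k+\eta\,\phi_\mu(z_k),\qquad\phi_\mu(z)=\sum_i\mu_i\,(i/n-z)_+ .$$

Answer all queries using the uniform $\mu$. Each query reveals one linear functional of $\mu$. After fewer than $n/2-1$ queries, there is a nonzero vector $c$ supported on $\{1,\dots,n/2-1\}$ such that

$$\mu'_i=\mu_i+c_{i-1}-2c_i+c_{i+1}$$

gives the same answers. Scale $c$ so that $c_{i_0}=\max_i|c_i|=1/(4n+4)$ for some $i_0$. Then $\mu'$ is an admissible distribution.

The difference $\phi_{\mu'}-\phi_\mu$ linearly interpolates the values $c_i/n$ at the points $i/n$. It is therefore at least $1/(16n^2)$ within distance $1/(4n)$ of $i_0/n$.

While $z_k\le1/2$, the steps of $(z_k)$ lie between $1/(32n)$ and $1/(8n)$. So some $z_k$ with $k<H$ falls in that interval. The map $z\mapsto z+\eta\phi_{\mu'}(z)$ is nonexpansive, so the two trajectories satisfy

$$|z'_{k+1}-z_{k+1}|+|z'_k-z_k|\ge\frac1{64n^3}.$$

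The algorithm therefore errs by at least $1/(256n^3)$ on one of the two instances.

**(iii)** We use the prime encoding of Stockmeyer and Meyer [27]. Given a 3-CNF formula with $m$ clauses, associate the $i$-th prime with the $i$-th variable. An integer encodes the assignment in which a variable is true exactly when its prime divides that integer.

The start state may wait, or it may move to position $0$ of the cycle of a uniformly random clause. This cycle is deterministic, and its length is the product of the primes in the clause. Let $r=0$. Let $V_0$ be one at the positions that satisfy the clause, and zero elsewhere.

Take $H$ to be the product of all the primes, so that $\log H$ is polynomial. Then $V_H$ at the start state is the largest fraction of clauses that can be satisfied, and $R\le1$. An approximation with $\epsilon=1/(3m)$ decides satisfiability. □
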